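# Honest Posterior Inference for Quantile Regression: Adaptation to Sparsity Begins at Seven Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract:** With the asymmetric Laplace working likelihood and a shrinkage prior, a sandwich adjustment of the posterior covariance can give pointwise valid inference that adapts to sparsity. We ask which priors make the resulting Wald ellipsoid honest, that is, valid uniformly in the coefficients. The answer depends on the number of zero coefficients, and the critical number is seven. Under any prior sequence satisfying a weak mass condition, an honest ellipsoid is asymptotically equivalent, in measure, to the full-model ellipsoid on every model with at most six zeros. If the prior makes the coefficients independent, the equivalence holds everywhere and in every dimension. Conversely, we construct a prior whose ellipsoid is honest, asymptotically never larger than the full-model ellipsoid, and strictly smaller whenever at least seven coefficients vanish. For homoscedastic errors and a given sparse model, the volume ratio can be made smaller than $\delta^p$, for any $\delta>0$, once the dimension $p$ is large.

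*Key words and phrases:* Confidence ellipsoid, Critical dimension, Sandwich adjustment, Shrinkage prior, Stein phenomenon, Uniform coverage.

## 1. Introduction

Posterior sampling allows inference for quantile regression without estimating a conditional density. Since the working likelihood is misspecified, the posterior covariance must first be placed in a sandwich formula (Chernozhukov and Hong, 2003; Yang et al., 2016). Li and He (2024) carried this idea to sparse models. For two shrinkage priors, they obtained oracle intervals for the active coefficients and super-efficient intervals for the others, assuming that the nonzero coefficients are separated from zero. Their supplement reports that the adjustment performs poorly with several other popular priors, and leaves general shrinkage priors open.

We study a question that this raises. *Can any prior make the adjusted posterior adapt to sparsity while keeping its nominal coverage at all values of the coefficients?* For the joint Wald ellipsoid in fixed dimension, we find the following.

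1. Six zeros are not enough. On a model with at most six zeros, honesty forces the posterior mean and covariance to agree asymptotically, in measure, with those of the flat prior.
2. A prior with independent coefficients cannot be both honest and adaptive, however many coefficients vanish.
3. Seven zeros are enough. One prior is honest, never increases the limiting volume, and decreases it at every coefficient vector with at least seven zeros.
4. With many zeros and homoscedastic errors, the geometric mean of the semi-axes can be reduced by an arbitrary factor.

The closest negative results concern narrower classes of procedures. Pötscher (2009) showed that honest sets based on sparse estimators must be large. That argument does not apply to mild shrinkage, which we also rule out. Kabaila and Wijethunga (2019) studied intervals centred at one smoothed pretest estimator, and used numerically computed bounds to exclude useful gains in a range of scenarios. The sandwich formula is a delta-method covariance of the posterior mean in the sense of Efron (2015); see Giordano and Broderick (2023) and Tanaka (2026) for the related infinitesimal jackknife. We know of no earlier result that decides when some non-flat prior gives such a Wald region uniform coverage.

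The closest positive results concern a normal mean. There the usual confidence ball can be improved exactly when $p\ge3$ (Brown, 1966; Joshi, 1967, 1969). Hwang and Casella (1982), Shinozaki (1989) and Tseng and Brown (1997) gave specially designed improvements, reviewed by Casella and Hwang (2012). Berger (1980) studied an ellipsoid based on the unadjusted posterior covariance, partly numerically. In our problem the size of the region is tied to the Jacobian of its centre. This tie cancels the term responsible for the classical Stein effect, and the next term has critical dimension seven. A different shift of the critical dimension, to five, is known in loss estimation (Johnstone, 1988).

Section 2 sets up the problem, Section 3 establishes the threshold, and Section 4 treats the size of the gain. Section 5 lists what remains open. All proofs are in the Supplementary Material that follows.

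## 2. Problem setup

### 2.1 The model and the adjusted region

We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)$, where
$$Y=X^T\beta+\epsilon,\qquad \mathrm{pr}(\epsilon\le 0\mid X)=\tau\in(0,1).$$
The law of $(X,\epsilon)$ is fixed, and $\beta$ ranges over $\mathbb R^p$. An intercept, if present, counts as a coordinate. Let $\rho_\tau(v)=v\{\tau-1(v<0)\}$ and $L_n(b)=\sum_i\rho_\tau(y_i-x_i^Tb)$, and let $\hat\beta$ be an equivariant choice of minimizer of $L_n$.

For a prior $\pi_n$, let $\check\beta$ and $\check\Sigma$ be the mean and covariance of the posterior proportional to $e^{-L_n(b)}\pi_n(db)$. They may be defined arbitrarily on the event that they do not exist, which has vanishing probability in all our results. With $\hat D=\sum_ix_ix_i^T/n$, put
$$\check\Sigma_{adj}=n\tau(1-\tau)\check\Sigma\hat D\check\Sigma,\qquad \mathcal C_n=\check\beta+\check\Sigma_{adj}^{1/2}B_c .$$
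Here $B_c$ is the closed ball of radius $c$ about the origin, and $\mathrm{pr}(\chi^2_p\le c^2)=1-\alpha$ for a fixed $\alpha\in(0,1)$. The event $\beta\in\mathcal C_n$ says that all the intervals $a^T\check\beta\pm c(a^T\check\Sigma_{adj}a)^{1/2}$ cover simultaneously. We call $\mathcal C_n$ *honest* if, for every $\Lambda<\infty$,
$$\liminf_{n\to\infty}\ \inf_{|\beta|\le\Lambda}\mathrm{pr}_\beta(\beta\in\mathcal C_n)\ge1-\alpha .$$

### 2.2 Notation and assumptions

We write $|\cdot|$ for Euclidean and operator norms, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $f(\cdot\mid x)$ for the conditional density of $\epsilon$. Let
$$D=\mathrm E(XX^T),\quad G=\mathrm E\{XX^Tf(0\mid X)\},\quad H=G^{-1},\quad V=\tau(1-\tau)HDH .$$
Two quantities compare $\mathcal C_n$ with the full-model ellipsoid $\hat\beta+n^{-1/2}V^{1/2}B_c$:
$$v_n=\Big\{\frac{\det(n\check\Sigma_{adj})}{\det V}\Big\}^{1/2},\qquad d_n(\beta)=\mathrm E_\beta\big[1\wedge\{n|\check\beta-\hat\beta|^2+|n\check\Sigma G-I|^2\}\big].$$
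The first is the ratio of volumes. If the second tends to zero, the prior has no first-order effect at $\beta$.

**Assumption 1** (Covariates). $X$ is bounded and $D$ is positive definite.

**Assumption 2** (Conditional densities). The densities $f(\cdot\mid x)$ are uniformly bounded and uniformly Lipschitz, and $\inf_xf(0\mid x)>0$.

**Assumption 3** (Prior mass). The $\pi_n$ are nonrandom Borel measures, possibly improper. They satisfy $\int e^{-C|b|}\pi_n(db)\le e^{o(n)}$ for some $C$, and $\pi_n(U)\ge e^{-o(n)}$ for each nonempty open set $U$.

Assumption 3 says only that the prior cannot overrule the data at fixed distances. It needs no density and no smoothness. It holds for the clipped absolute prior of Li and He (2024) and for Laplace priors with rate $o(n)$. It also holds for horseshoe priors, and for spike-and-slab priors with a fixed positive slab density, if the global scale or inclusion probability decays subexponentially.

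## 3. Honest posterior inference

### 3.1 The Gaussian limit

On the scale $\theta=n^{1/2}\beta$, the limit problem has one observation $x\sim\mathrm N(\theta,V)$. For a prior $\mu$, let
$$M(x)=\int e^{-(t-x)^TG(t-x)/2}\mu(dt),\qquad u=\log M .$$
Let $m(x)$ and $\Sigma(x)$ be the mean and covariance of the corresponding posterior. Differentiation gives
$$m(x)=x+h(x),\qquad h=H\nabla u,\qquad J:=\nabla m=\Sigma G .$$
The counterpart of $\mathcal C_n$ is $\mathcal C(x)=m(x)+J(x)V^{1/2}B_c$. Its volume ratio is $\det J(x)$, and we denote its coverage probability by $\mathrm{cp}_\mu(\theta)$.

We call $\mu$ *$L$-regular* if $u$ is finite and $L$-Lipschitz, and *regular* if this holds for some $L$. We call $\mu$ *valid* if $\mathrm{cp}_\mu\ge1-\alpha$ everywhere, and *flat* if it is a multiple of Lebesgue measure.

**Proposition 1.** *Let $G$ and $V$ be positive definite.*

1. *If $p\le6$, every valid regular prior is flat.*
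2. *If $p\ge7$, some regular prior has $\mathrm{cp}_\mu(\theta)>1-\alpha$ for all $\theta$ and $\det J(x)<1$ for all $x$.*

A heuristic explains the number. Take $V=H=I$ and $u$ small. Moving the centre raises the coverage by a multiple of $-\Delta u$, which is the usual Stein effect. The sandwich contracts the region just enough to cancel this gain. What remains is a local average of $\Delta^2u$, and it must pay for a loss of order $|\nabla u|^2$. The scale-invariant candidate is $u=|x|^{-2}$, for which
$$\Delta^2u=8(p-4)(p-6)|x|^{-6},\qquad|\nabla u|^2=4|x|^{-6}.$$
These are both positive and locally integrable exactly when $p\ge7$.

### 3.2 No adaptation below seven zeros

In the next theorem regularity is not assumed. We prove that honesty implies it for every local limit of the priors.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\mathcal C_n$ be honest.*

1. *General priors: if $\mathcal M$ is a linear subspace of codimension at most six, then for every $\Lambda$,*
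$$\int_{\beta\in\mathcal M,\ |\beta|\le\Lambda}d_n(\beta)\,d\beta\to0,$$
*where $d\beta$ is Lebesgue measure on $\mathcal M$.*
2. *Product priors: suppose the coordinates are divided into fixed groups of size at most six, and each $\pi_n$ is a product over these groups. Then $d_n\to0$ uniformly on compact subsets of $\mathbb R^p$.*

Part 1 applies to every model in which at most six specified coefficients vanish. It resembles the theorem of Le Cam (1953) that super-efficiency occurs only on null sets, but here even subspaces of codimension one to six are too large. An exceptional set must be allowed, because $\mathcal M$ may contain sparser models.

Part 2 covers all priors when $p\le6$. Locally uniform convergence of $d_n$ to zero implies honesty by Slutsky's lemma, so part 2 characterizes the honest product priors. In particular, no deterministic tuning of the clipped absolute, Laplace, horseshoe or spike-and-slab prior within Assumption 3 is both honest and effective at first order.

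### 3.3 Adaptation from seven zeros on

Let $\varphi(\cdot\,;\Omega)$ be the $\mathrm N(0,\Omega)$ density. For a set $A$ of seven coordinates, with principal submatrices $V_A$ and $H_A$, define
$$w_A(t)=\int_0^\infty\!\!\int_0^\infty\varphi\{t_A;(1+\sigma_1)V_A+\sigma_2H_A\}\,(\sigma_1\sigma_2)^{1/4}\,d\sigma_1d\sigma_2 .$$
This function is bounded and decays like $|t_A|^{-2}$. Our prior is
$$\pi_n(db)=\Big\{1+\lambda\sum_{|A|=7}w_A(n^{1/2}b)\Big\}\,db. \tag{3.1}$$
Gaussian scale mixtures are a standard source of dominating procedures (Strawderman, 1971), and summing over targets is the multiple shrinkage idea of George (1986). We use two scales because the sampling and working covariances differ.

**Theorem 2.** *Let Assumptions 1 and 2 hold and $p\ge7$. There is $\lambda_0=\lambda_0(V,H,\alpha)>0$ such that, for $0<\lambda\le\lambda_0$, the prior (3.1) has the following properties.*

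1. *Honesty: $\liminf_n\inf_{\beta\in\mathbb R^p}\mathrm{pr}_\beta(\beta\in\mathcal C_n)\ge1-\alpha$.*
2. *No loss: $\sup_{\beta\in\mathbb R^p}\mathrm{pr}_\beta(v_n>1+\eta)\to0$ for every $\eta>0$.*
3. *Adaptation: if $\beta$ has at least seven zeros, the coverage converges to a limit above $1-\alpha$, and $v_n$ converges in distribution to a variable that is almost surely below one. At all other $\beta$, $d_n(\beta)\to0$.*

The prior does not use the positions of the zeros, and heteroscedasticity is allowed.

**Remark 1.** The function $w_A$ depends continuously on $(V,H)$ in the supremum norm. Replacing $(V,H)$ by uniformly consistent estimates therefore multiplies the prior density by $1+o_p(1)$, uniformly in $b$, and the conclusions are unchanged. A pilot run with the flat prior supplies such estimates, namely $n\check\Sigma_{adj}$ and $n\check\Sigma$.

## 4. The size of the gain in higher dimensions

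Theorem 2 uses a small perturbation of the flat prior. Large gains are possible when there are many zeros. We show this for $H=\gamma V$, which holds with $\gamma=f(0)/\{\tau(1-\tau)\}$ when $\epsilon$ is independent of $X$.

**Theorem 3.** *Fix $\delta\in(0,1)$, $\gamma>0$ and an integer $k\ge0$. There is $p_0=p_0(\alpha,\delta,\gamma,k)$ with the following property. Let Assumptions 1 and 2 hold, with $p\ge p_0$ and $H=\gamma V$, and let $\mathcal M$ be a subspace of dimension $k$. Then some prior sequence satisfies parts 1 and 2 of Theorem 2, and*
$$\liminf_{n\to\infty}\mathrm{pr}_\beta(v_n<\delta^p)\ge1-\delta\qquad\text{for every }\beta\in\mathcal M .$$

The prior is flat along $\mathcal M$. In the other directions it mixes a point mass, centred Gaussian laws and a flat component. That honest sets can be much smaller near a fixed subspace in high dimensions is known (Li, 1989). Theorem 3 shows that the unmodified sandwich formula can achieve such a reduction, with no increase in limiting volume elsewhere.

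## 5. Concluding remarks

Our results concern the joint ellipsoid, or equivalently the simultaneous intervals. For $p>1$ we do not characterize the priors that make each marginal interval honest. Theorem 1 also excludes data-dependent priors, such as the adaptive lasso prior, and the extra inflation factors that Li and He (2024) apply to small coefficients. It does not conflict with their pointwise results. Finally, we have not computed $\lambda_0$ or $p_0$, and the largest possible gain for a given number of zeros is unknown.

# Supplementary Material

Section S1 states the preliminary results. Sections S2–S4 prove the three theorems and Proposition 1. Section S5 proves the auxiliary lemmas.

## S1 Preliminary results

### S1.1 Notation

The change of variables $\beta\mapsto V^{-1/2}\beta$, $X\mapsto V^{1/2}X$ preserves the assumptions, the coverage and $v_n$, and changes $d_n$ by a bounded factor. We therefore take $V=I$, except when referring to the original coordinates. Then $\tau(1-\tau)D=G^2$.

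The positive constants $C$ and $c_1$ may change from line to line. Balls $B(x,r)$ are closed. Let $\xi\sim\mathrm N(0,I)$ have density $\phi$, and let $\phi_c$ be the value of $\phi$ on $\partial B_c$. Put
$$\mathcal E=|h|^2+|\nabla h|^2,\qquad K(z)=(c^2-|z|^2)/2 .$$
Since $\nabla K=-z$ and $K$ vanishes on $\partial B_c$, every smooth function $F$ satisfies
$$\int_{B_c}z^T\nabla F(x+z)\,dz=\int_{B_c}K(z)\,\Delta F(x+z)\,dz. \tag{S1.1}$$

Let $\mu_n$ be the image of $\pi_n$ under $b\mapsto n^{1/2}b$, and define
$$\ell_n(s)=\sum_i\{\rho_\tau(\epsilon_i-n^{-1/2}x_i^Ts)-\rho_\tau(\epsilon_i)\}.$$
This convex function has the subgradient
$$g_n(s)=n^{-1/2}\sum_ix_i\{1(\epsilon_i\le n^{-1/2}x_i^Ts)-\tau\}.$$
When $n^{1/2}\beta=\theta$, the posterior of $s=n^{1/2}(b-\beta)$ is
$$Q_{n,\theta}(ds)\propto e^{-\ell_n(s)}\mu_n(\theta+ds).$$
Thus all values of $\theta$ are realized on one probability space. Let $\bar s_n(\theta)$ and $S_n(\theta)$ be the mean and covariance of $Q_{n,\theta}$. Then
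$$\beta\in\mathcal C_n\iff\bar s_n(\theta)\in S_n(\theta)\Gamma_nB_c, \tag{S1.2}$$
where $\Gamma_n=\{\tau(1-\tau)\hat D\}^{1/2}$ is bounded and converges to $G$.

We use the standard local expansion (Pollard, 1991; Koenker, 2005, Chapter 4). With $\xi_n=n^{1/2}(\hat\beta-\beta)$, it states that $\xi_n\Rightarrow\xi$ and, uniformly on compact sets,
$$\ell_n(s)=s^TGs/2-s^TG\xi_n+o_p(1). \tag{S1.3}$$

### S1.2 Four lemmas

These lemmas are proved in Section S5.

**Lemma 1.** *If $\mu$ is $L$-regular, then $h$ and $J$ are bounded in terms of $(L,G)$, and $m$ is a diffeomorphism of $\mathbb R^p$. For each $\theta$, the set $\{x:|J(x)^{-1}(m(x)-\theta)|=c\}$ is null. If $h\equiv0$, then $\mu$ is flat.*

*Every sequence of $L$-regular priors with $M(0)=1$ has a subsequence converging vaguely to an $L$-regular prior, along which $m$, $J$ and $\mathrm{cp}$ converge pointwise.*

**Lemma 2.** *There are constants $a_1,a_2,\varepsilon_0>0$ and variables $T_n=O_p(1)$ with the following property. Put $R_n=\varepsilon_0n^{1/2}$ and $\kappa_n(v)=v\min(v,R_n)$. For each $T$ and all large $n$, on the event $\{T_n\le T\}$,*
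$$a_1\kappa_n(|s|)-C_T\le\ell_n(s)\le a_2|s|^2+C_T\qquad(s\in\mathbb R^p), \tag{S1.4}$$
$$(s-s')^T\{g_n(s)-g_n(s')\}\ge a_1|s-s'|^2-C_T\qquad(|s|,|s'|\le R_n). \tag{S1.5}$$

For a power of two $r\ge1$, call $\theta$ *$r$-good* if
$$0<\mu_nB(\theta,2v)\le e^{a_1\kappa_n(v)/4}\,\mu_nB(\theta,v)\qquad\text{for }v=r,2r,4r,\dots$$

**Lemma 3.**

1. *If $\theta$ is $r$-good and $r\le R_n$, then for large $n$, on $\{T_n\le T\}$, we have $\int|s|^3dQ_{n,\theta}\le C_Tr^3$ and*
$$Q_{n,\theta}(v<|s|\le2v)\le C_T\,e^{a_2r^2-a_1\kappa_n(v)/2}\qquad(v=r,2r,\dots). \tag{S1.6}$$
2. *Suppose $\theta_n=n^{1/2}\beta_n$ is $r$-good for a fixed $r$, and positive multiples of $\mu_n(\theta_n+\cdot)$ converge vaguely to a regular prior $\mu$. Then, under $\beta_n$,*
$$\mathrm{pr}(\beta_n\in\mathcal C_n)\to\mathrm{cp}_\mu(0),\qquad v_n\Rightarrow\det J(\xi),\qquad d_n(\beta_n)\to\mathrm E\{1\wedge\mathcal E(\xi)\}.$$

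**Lemma 4.** *Let $\mu_n=\mu$ be a fixed regular prior. Then, for some $r$ and all large $n$, every point is $r$-good. If also $\mu$ is valid and $\det J\le1$, then parts 1 and 2 of Theorem 2 hold.*

## S2 Proof of Theorem 1

### S2.1 The key inequality and part 1 of Proposition 1

We average the coverage against a slowly varying weight, as in Blyth (1951) and Joshi (1969), and exchange the integrals as in Pratt (1961). The feature particular to the sandwich is that its volume factor is the Jacobian of its centre.

**Lemma 5.** *There are $\eta_0,C>0$, depending only on $(L,G,\alpha)$, with the following property. Let $\mu$ be valid and $L$-regular. Let $\psi>0$ be smooth and integrable, with $|\nabla^j\psi|\le\eta_0\psi$ for $j=1,2,3$. Then*
$$\int\psi\,\mathcal E\le C\int\frac{|\nabla\Delta\psi|^2}{\psi}. \tag{S2.1}$$

*Proof.* Take $\eta_0\le1$, so that $\psi$ varies by a bounded factor on balls of fixed radius. The difference $\phi(\theta-x)-\phi_c$ is nonnegative on $x+B_c$ and negative outside it. Validity and Fubini's theorem therefore give
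$$0\le\int\psi\,\{\mathrm{cp}_\mu-(1-\alpha)\}=-I_1+\phi_cI_2, \tag{S2.2}$$
where
$$I_1=\int\!\!\int_{\mathcal C(x)\triangle(x+B_c)}|\phi(\theta-x)-\phi_c|\,\psi(\theta)\,d\theta\,dx,\qquad I_2=\int\Big(\int_{\mathcal C(x)}\psi-\int_{x+B_c}\psi\Big)dx .$$

**Step I: A lower bound for $I_1$.** Fix $x$, and let $\upsilon$ be the volume of $(h+JB_c)\triangle B_c$. By Lemma 1 this set lies in a fixed ball. In that ball, $\{|\phi-\phi_c|\le t\}$ has volume at most $Ct$. Hence the inner integral in $I_1$ is at least $c_1\upsilon^2\psi(x)$.

The integrals of $1$, $z$ and $zz^T$ over $h+JB_c$ and over $B_c$ differ by at most $C\upsilon$. The uniform law on $h+JB_c$ has mean $h$ and covariance $c^2JJ^T/(p+2)$. Thus
$$|h|+|JJ^T-I|\le C\upsilon$$
when $\upsilon\le\mathrm{vol}(B_c)/2$. For larger $\upsilon$ the same bound holds because $h$ and $J$ are bounded.

The matrix $GJ=G\Sigma G$ is the positive square root of $GJJ^TG$. The square root is Lipschitz at the positive definite point $G^2$, so $|J-I|\le C|JJ^T-I|$. We conclude that
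$$I_1\ge c_1\int\psi\,\mathcal E. \tag{S2.3}$$

**Step II: An upper bound for $I_2$.** We have $\int_{\mathcal C(x)}\psi=\det J\int_{B_c}\psi(m+Jz)\,dz$. In the second term of $I_2$, replace the variable $x$ by $m(x)$. This gives
$$I_2=\int\det J(x)\int_{B_c}\{\psi(m+Jz)-\psi(m+z)\}\,dz\,dx .$$
Since $m=x+h$ and $J=I+\nabla h$, Taylor's formula shows that the braces equal
$$\nabla\psi(x+z)^T\,\nabla h(x)\,z+O\{\eta_0\psi(x)\mathcal E(x)\}.$$
Also $\det J=1+O(|\nabla h|)$, so replacing $\det J$ by one causes an error of the same order. Integrate by parts in $x$, and apply (S1.1) to each $\partial_i\psi$:
$$I_2=-\int h(x)^T\int_{B_c}K(z)\,\nabla\Delta\psi(x+z)\,dz\,dx+O\Big(\eta_0\int\psi\,\mathcal E\Big).$$
By the Cauchy–Schwarz inequality,
$$I_2\le C\Big(\int\psi\,\mathcal E\Big)^{1/2}\Big(\int\frac{|\nabla\Delta\psi|^2}{\psi}\Big)^{1/2}+C\eta_0\int\psi\,\mathcal E .$$
The integral $\int\psi\,\mathcal E$ is finite. For small $\eta_0$, combining this bound with (S2.2) and (S2.3) proves (S2.1). □

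**Lemma 6.** *Let $\mathcal M$ have codimension $k\le6$, and let $y_R$ be uniform on $\mathcal M\cap B(0,R)$ and independent of $\xi$. Then, as $R\to\infty$,*
$$\chi(R):=\sup\{\mathrm E\,\mathcal E(y_R+\xi):\ \mu\text{ valid and }L\text{-regular}\}\to0 .$$

*Proof.* On $\mathbb R^k$, let $\psi_\delta(x)=\exp(-\langle x\rangle^\delta)$ with $0<\delta\le1$. Differentiation gives $|\nabla^j\psi_\delta|\le C\delta\langle x\rangle^{j\delta-j}\psi_\delta$ for $j=1,2,3$. Since $k\le6$,
$$\int_{\mathbb R^k}\frac{|\nabla^3\psi_\delta|^2}{\psi_\delta}\le C\delta^2\Big(1+\int_1^\infty r^{6\delta-1}e^{-r^\delta}dr\Big)\le C\delta .$$
This is the only place where the bound on the codimension is used.

Write $x=(x',x'')\in\mathcal M\times\mathcal M^\perp$, and take
$$\psi(x)=R^{-(p-k)}e^{-\langle x'/R\rangle}\psi_\delta(x'').$$
For small $\delta$ and large $R$, Lemma 5 applies. Terms of $\nabla^3\psi$ that contain an $x'$-derivative are $O(\psi/R)$, and $\int\psi$ does not depend on $R$. Moreover, the density of $y_R+\xi$ is at most $C\psi$, uniformly in $R\ge1$ and $\delta\le1$. Hence $\limsup_R\chi(R)\le C\delta$. Let $\delta\to0$. □

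*Proof of Proposition 1, part 1.* Take $\mathcal M=\{0\}$ in Lemma 6. Then $\mathrm E\,\mathcal E(\xi)=0$, so $h\equiv0$ and $\mu$ is flat. □

### S2.2 Honesty implies regularity

**Lemma 7.** *Under the conditions of Theorem 1, there is $r_0$ such that, for every $\Lambda$ and all large $n$, every $\theta$ with $|\theta|\le\Lambda n^{1/2}$ is $r_0$-good.*

*Proof.* We descend through dyadic scales inside $U_n=B\{0,(\Lambda+1)n^{1/2}\}$. Choose $T$ so that $\Omega_n=\{T_n\le T\}$ has probability at least $1-(1-\alpha)/4$. For large $n$ the coverage is at least $(1-\alpha)/2$ throughout $U_n$.

**Step I: The starting scale.** Fix $\eta>0$. By Assumption 3 and a finite covering, uniformly in $\theta\in U_n$ and $v\ge\eta n^{1/2}$,
$$\mu_nB(\theta,v)\ge e^{-o(n)},\qquad\mu_nB(\theta,2v)\le\exp\{Cn^{-1/2}v+o(n)\}.$$
In this range $\kappa_n(v)\ge\min(\eta,\varepsilon_0)n^{1/2}v$, so the inequality defining goodness holds for large $n$. Letting $\eta$ decrease slowly, we find powers of two $r_n\to\infty$, with $r_n=o(n^{1/2})$, such that every point of $U_n$ is $r_n$-good.

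Now suppose that $r\le r_n$ and that every point of $B(\theta_0,2r)\subset U_n$ is $r$-good. We show that $\theta_0$ is $(r/2)$-good whenever $r>r_0$, for a constant power of two $r_0$. This proves the lemma, because the successive steps reduce the radius of the domain by at most $4r_n$ in total.

**Step II: The posterior variance is bounded on average.** Work on $\Omega_n$. We have
$$\theta+\bar s_n(\theta)=\frac{\int t\,e^{-\ell_n(t-\theta)}\mu_n(dt)}{\int e^{-\ell_n(t-\theta)}\mu_n(dt)} .$$
Since $\ell_n$ is Lipschitz, this map is locally Lipschitz in $\theta$. Its divergence is, almost everywhere,
$$p+\operatorname{div}\bar s_n=\tfrac12\iint(s-s')^T\{g_n(s)-g_n(s')\}\,Q_{n,\theta}(ds)\,Q_{n,\theta}(ds').$$
The integrand is nonnegative by convexity. By (S1.6) and $r\le r_n=o(R_n)$, we have $\int_{|s|>R_n}|s|^2dQ_{n,\theta}\le1$ on $B(\theta_0,2r)$ for large $n$. Hence (S1.5) gives
$$p+\operatorname{div}\bar s_n\ge a_1\operatorname{tr}S_n-C$$
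on that ball. There $|\bar s_n|\le Cr$ by Lemma 3, so the divergence theorem yields
$$\int_{B(\theta_0,2r)}\operatorname{tr}S_n(\theta)\,d\theta\le Cr^p. \tag{S2.4}$$

**Step III: Coverage controls the prior at a finer scale.** Fix $\eta\le1/4$ with $25a_2\eta\le a_1/32$, and let $y\in B(\theta_0,r)$. By (S2.4) and Fubini's theorem, some $\theta\in B(y,\eta r)$ has
$$\mathrm E\{\operatorname{tr}S_n(\theta);\Omega_n\}\le C_\eta .$$
At this $\theta$, coverage and $\Omega_n$ occur together with probability at least $(1-\alpha)/4$. So there is an outcome in $\Omega_n$ at which coverage holds and $\operatorname{tr}S_n(\theta)\le C_\eta$. By (S1.2), this outcome also has $|\bar s_n(\theta)|\le C_\eta$. If $r_0$ is large, Markov's inequality gives $Q_{n,\theta}(|s|\le\eta r)\ge1/2$.

Applying (S1.4) at that outcome gives a deterministic inequality:
$$e^{-25a_2\eta^2r^2-C}\mu_nB(\theta,5\eta r)\le\int e^{-\ell_n(s)}\mu_n(\theta+ds)\le2e^{C}\mu_nB(\theta,\eta r).$$
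Therefore, for every $y\in B(\theta_0,r)$,
$$\mu_nB(y,4\eta r)\le Ce^{25a_2\eta^2r^2}\mu_nB(y,2\eta r).$$
Each such $y$ is joined to $\theta_0$ by at most $1/\eta$ steps of length at most $2\eta r$. Iterate along these steps, and cover $B(\theta_0,r)$ by $C_\eta$ balls of radius $2\eta r$. For large $r_0$ we obtain
$$\mu_nB(\theta_0,r)\le C_\eta e^{25a_2\eta r^2}\mu_nB(\theta_0,2\eta r)\le e^{a_1r^2/16}\mu_nB(\theta_0,r/2).$$
Since $\kappa_n(r/2)=r^2/4$, the point $\theta_0$ is $(r/2)$-good. □

### S2.3 Completion of the proof

**Step I: Local limits are regular and valid.** Let $\beta_n$ be bounded, $\theta_n=n^{1/2}\beta_n$, and $\nu_n=\mu_n(\theta_n+\cdot)/\mu_nB(\theta_n,r_0)$. By Lemma 7,
$$\nu_nB(x,2r_0)\le e^{a_1r_0^2/4}\nu_nB(x,r_0)$$
for $|x|\le n^{1/2}$ and large $n$. So the $\nu_n$ are locally bounded, and a subsequence converges vaguely to some $\mu$.

The limit satisfies $\mu B(0,r_0)\ge1$ and $\mu B(x,3r_0/2)\le C\mu B(x,r_0)$ for all $x$. Iteration gives $\mu B(x+y,r_0)\le Ce^{C|y|}\mu B(x,r_0)$. Consequently $M$ is finite, and
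$$\int|t-x|\,e^{-(t-x)^TG(t-x)/2}\mu(dt)\le C\mu B(x,r_0)\le CM(x).$$
Thus $\mu$ is $L$-regular, with $L$ independent of the sequence $\beta_n$.

Apply Lemma 3 at $\theta_n+y$, for each fixed $y$. Honesty shows that $\mu$ is valid. We also get, along the subsequence,
$$d_n(\beta_n+n^{-1/2}y)\to\mathrm E\{1\wedge\mathcal E(y+\xi)\}. \tag{S2.5}$$

**Step II: Part 1.** The bounded sequence $\beta_n$ was arbitrary. So (S2.5) and dominated convergence give, for each $R$,
$$\limsup_n\sup_{|\beta|\le\Lambda+1}\mathrm E\,d_n(\beta+n^{-1/2}y_R)\le\chi(R).$$
Integrate over $\beta\in\mathcal M\cap B(0,\Lambda+1)$. When $R\le n^{1/2}$, the result is at least the integral of $d_n$ over $\mathcal M\cap B(0,\Lambda)$. Letting $R\to\infty$ and using Lemma 6 proves part 1.

**Step III: Part 2.** The limit $\mu$ in Step I is a nonzero vague limit of product measures, so it is a product over the same groups. Let $\mu_A$ be its factor for a group $A$, and let $\mathcal M$ be the subspace on which the original coordinates in $A$ vanish.

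By Lemma 6 there are $y_j\in\mathcal M$ with $\mathrm E\,\mathcal E(y_j+\xi)\to0$. By Lemma 1 and Fatou's lemma, a subsequence of $\mu(y_j+\cdot)/M(y_j)$ converges to a regular prior with $h\equiv0$, which is flat. Each of these measures has the same factor $\mu_A$, so $\mu_A$ is flat.

This holds for every group, and hence $\mu$ is flat. Now (S2.5) gives $d_n(\beta_n)\to0$ along the subsequence. Since every bounded sequence has such a subsequence, part 2 follows. □

## S3 Proof of Theorem 2

**Step I: The first variation of the coverage.** Suppose $h$ and its first two derivatives are uniformly small, and let $\eta$ bound them on $B(\theta,c+1)$. We claim that
$$\mathrm{cp}_\mu(\theta)=1-\alpha+\phi_c\int_{B_c}K(z)\,\Delta\operatorname{div}h(\theta+z)\,dz+O(\eta^2), \tag{S3.1}$$
uniformly in $\theta$.

Put $z=x-\theta$. Coverage means $|(I+\nabla h)^{-1}(z+h)|\le c$, where $h$ and $\nabla h$ are evaluated at $\theta+z$. This forces $|z|\le c+1$. On that ball,
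$$(I+\nabla h)^{-1}(z+h)=z+F(z)+O(\eta^2),\qquad F=h-(\nabla h)z,$$
and both $F$ and $\nabla F$ are $O(\eta)$. In polar coordinates $z=r\nu$, the coverage event therefore lies between the two sets $\{r\le c-\nu^TF(c\nu)\pm C\eta^2\}$. Its probability is
$$1-\alpha-\phi_c\int_{\partial B_c}\nu^TF+O(\eta^2).$$
Since $\operatorname{div}F=-z^T\nabla\operatorname{div}h$, the divergence theorem and (S1.1) give (S3.1).

**Step II: Derivatives of the prior.** Return to the original coordinates, and write $\Delta_V=\operatorname{tr}(V\nabla^2)$ and $\Delta_H=\operatorname{tr}(H\nabla^2)$. The function $\Delta\operatorname{div}h$ in (S3.1) becomes $\Delta_V\Delta_Hu$.

Convolving $w_A$ with $\mathrm N(0,H)$ gives
$$W_A(x)=\iint\varphi_\sigma\,(\sigma_1\sigma_2)^{1/4}d\sigma,\qquad\varphi_\sigma=\varphi\{x_A;(1+\sigma_1)V_A+(1+\sigma_2)H_A\}.$$
With $r=1+\sigma_1+\sigma_2$, we have $|\nabla^j\varphi_\sigma|\le Cr^{-(7+j)/2}e^{-c_1|x_A|^2/r}$. Hence, for $0\le j\le4$,
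$$|\nabla^jW_A|\le C\int_1^\infty r^{-2-j/2}e^{-c_1|x_A|^2/r}dr\le C\langle x_A\rangle^{-2-j}. \tag{S3.2}$$
The heat equation gives $\Delta_V\varphi_\sigma=2\partial_{\sigma_1}\varphi_\sigma$ and $\Delta_H\varphi_\sigma=2\partial_{\sigma_2}\varphi_\sigma$. Integration by parts in $\sigma$ has no boundary terms, so
$$\Delta_HW_A=-\tfrac12\iint\varphi_\sigma\,\sigma_1^{1/4}\sigma_2^{-3/4}d\sigma<0,$$
$$\Delta_V\Delta_HW_A=\tfrac14\iint\varphi_\sigma\,(\sigma_1\sigma_2)^{-3/4}d\sigma\ge c_1\langle x_A\rangle^{-6}.$$
For the last bound, restrict both $\sigma_i$ to $[\langle x_A\rangle^2,2\langle x_A\rangle^2]$.

**Step III: The Gaussian problem.** Let $\mathcal A$ be any nonempty family of seven-element sets. With sums over $A\in\mathcal A$, put
$$\mu_{\mathcal A}(dt)=\Big(1+\lambda\sum w_A\Big)dt,\qquad W=\sum W_A,\qquad\varrho(x)=\sum\langle x_A\rangle^{-3}.$$
Up to a constant, $u=\log(1+\lambda W)$. By (S3.2), $\mu_{\mathcal A}$ is regular, and $h$ and its first two derivatives are $O(\lambda\varrho)$. For small $\lambda$,
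$$\Delta_V\Delta_Hu=\frac{\lambda\,\Delta_V\Delta_HW}{1+\lambda W}+O(\lambda^2\varrho^2)\ge c_1\lambda\varrho^2,$$
because each remaining term contains at least two differentiated factors of $\lambda W$. The function $\varrho$ varies by a bounded factor on balls of fixed radius. So (S3.1) gives
$$\mathrm{cp}_{\mu_{\mathcal A}}(\theta)-(1-\alpha)\ge(c_1\lambda-C\lambda^2)\varrho(\theta)^2>0$$
for $\lambda\le\lambda_0$. One $\lambda_0$ serves for the finitely many families $\mathcal A$.

The eigenvalues of $J=\Sigma G$ are positive, and
$$\operatorname{tr}J-p=\Delta_Hu\le\frac{\lambda\Delta_HW}{1+\lambda W}<0 .$$
The arithmetic–geometric mean inequality gives $\det J<1$. This proves part 2 of Proposition 1.

**Step IV: Quantile regression.** Parts 1 and 2 of Theorem 2 follow from Lemma 4. For fixed $\beta$, the measures $\mu_n(n^{1/2}\beta+\cdot)$ converge to $\mu_{\mathcal A}$, where $\mathcal A$ consists of the seven-element sets on which $\beta$ vanishes. If there are no such sets, the limit is flat. Lemma 3 and Step III give part 3. □

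## S4 Proof of Theorem 3

Here $V=I$ and $H=\gamma I$. We work in the Gaussian problem and let $p\to\infty$, with constants independent of $p$. Symbols introduced in this section are local to it.

**Step I: The prior.** For a large constant $s_0\ge1$, chosen in Step III, let
$$\Phi(s)=1+\int_0^1e^{-\sigma s}d\sigma+(2/\delta)e^{s_0-s}=\int_{[0,1]}e^{-\sigma s}\nu(d\sigma).$$
Choose integers $q$ such that $N=2\gamma q$ satisfies $p/N\to s_0$. Write $x=(x',x'')\in\mathcal M\times\mathcal M^\perp$ and $s=|x''|^2/N$.

The function $\Phi(s)^q$ is a mixture of the functions $\exp\{-\bar\sigma|x''|^2/(2\gamma)\}$ with $\bar\sigma\in[0,1]$. Each of these is the function $M$ of a prior that is flat along $\mathcal M$ and proportional to $\mathrm N\{0,\gamma(1/\bar\sigma-1)I\}$ on $\mathcal M^\perp$. The value $\bar\sigma=0$ means a flat prior. Hence some prior $\mu$ has $M(x)=\Phi(s)^q$.

Put $b=-\Phi'/\Phi$, $g=1-b$ and $\tilde g=g+2sg'$. Then $b$ and $g'$ are the mean and variance of $\sigma$ under the law proportional to $e^{-\sigma s}\nu(d\sigma)$. We have $m(x)=(x',gx'')$. The matrix $J$ has eigenvalue $1$ on $\mathcal M$, eigenvalue $\tilde g$ along $x''$, and eigenvalue $g$ in the other directions. Directly from the definitions, $1/\Phi\le g\le2/\Phi$, and as $s\to\infty$,
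$$b=\frac1{s(s+1)}+O(e^{-s}),\qquad g'=\frac{2s+1}{s^2(s+1)^2}+O(e^{-s}). \tag{S4.1}$$

Thus $\mu$ is regular and $sg'/b$ is bounded. For large $p$,
$$\operatorname{tr}J=p-(p-k)b+2sg'<p,$$
so $\det J<1$ everywhere. If $\theta\in\mathcal M$, then $s\to s_0$ and $(\det J)^{1/p}\to g(s_0)<\delta$ in probability. By Lemmas 3 and 4, it remains to prove that $\mu$ is valid for large $p$.

**Step II: The coverage event.** Let $z=x-\theta$, and let $z_1$ be the component of $z''$ along $\theta''$ (along any direction if $\theta''=0$). Put
$$\vartheta=\frac{|\theta''|^2}N,\qquad\omega=\frac{|z''|^2}N,\qquad\zeta=\frac{2z_1}{N^{1/2}},\qquad\bar\omega=\frac{c^2-|z'|^2}N .$$
Then $s=\vartheta+\zeta\vartheta^{1/2}+\omega$. Resolving $gx''-\theta''=gz''-b\theta''$ along and across $x''$ shows that coverage is the event $\omega-\Xi\le\bar\omega$, where
$$\Xi=\frac bg\,\zeta\vartheta^{1/2}-\frac{b^2}{g^2}\,\vartheta+\frac{g^{-2}-\tilde g^{-2}}s\Big(\frac{\zeta\vartheta^{1/2}}2+\omega-bs\Big)^2. \tag{S4.2}$$
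It suffices to show that every sequence $\theta=\theta_p$, with $p\to\infty$, has a subsequence along which the coverage eventually exceeds $1-\alpha$. We may therefore assume that $\vartheta$ converges in $[0,\infty]$.

**Step III: A finite limit.** In probability, $\omega$ and $\bar\omega$ tend to $s_0$, and $\zeta$ tends to zero. By (S4.2), the coverage tends to one provided that
$$(1-g^2/\tilde g^2)(s_0-bs)^2>b^2s(s-s_0)\qquad\text{for all }s\ge s_0. \tag{S4.3}$$

The tilted law of $\sigma$ has mass $1/\Phi$ at zero, so $g'\ge\mathrm E(\sigma^2)/\Phi$ by the Cauchy–Schwarz inequality. If $s_0$ is large, then $\int_0^1\sigma^2e^{-\sigma s}d\sigma\ge s^{-1}\int_0^1\sigma e^{-\sigma s}d\sigma$ for $s\ge s_0$, and hence $\mathrm E(\sigma^2)\ge b/s$. Therefore $\tilde g/g\ge1+b$, which gives $1-g^2/\tilde g^2\ge b/2$. So (S4.3) follows from
$$(s_0-bs)^2>2bs(s-s_0).$$

For $s\ge s_0$ we have $g\ge\delta/4$ and $b\le s^{-2}+(2/\delta)e^{s_0-s}$. With $C_\delta$ depending only on $\delta$, these imply
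$$s_0-bs=gs_0-b(s-s_0)\ge\delta s_0/4-C_\delta,\qquad bs(s-s_0)\le C_\delta s_0 .$$
The required inequality holds once $s_0$ is large. We fix such an $s_0$.

**Step IV: An infinite limit.** Let $\varepsilon=\vartheta^{-1/2}\to0$, and take $(\zeta,\omega)$ in a bounded set. Then $1/s=\varepsilon^2/(1+\varepsilon\zeta+\varepsilon^2\omega)$. By (S4.1), up to an exponentially small error, $\Xi$ is a rational function of $(\varepsilon,\zeta,\omega)$. This function is analytic at $\varepsilon=0$ and unchanged under $(\varepsilon,\zeta)\mapsto(-\varepsilon,-\zeta)$.

We have $b/g=s^{-2}+O(s^{-3})$ and $(g^{-2}-\tilde g^{-2})/s=8s^{-3}+O(s^{-4})$. The three terms of (S4.2) are therefore
$$\varepsilon^3\zeta-2\varepsilon^4\zeta^2+O(\varepsilon^5),\qquad-\varepsilon^6+O(\varepsilon^7),\qquad2\varepsilon^4\zeta^2+O(\varepsilon^5).$$
The terms of order four cancel, leaving
$$\Xi=\varepsilon^3\zeta+\varepsilon^5P_5(\zeta,\omega)+\varepsilon^6P_6(\zeta,\omega)+O(\varepsilon^7). \tag{S4.4}$$
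By the symmetry, the polynomial $P_5$ is odd in $\zeta$ and $P_6$ is even. Setting $\zeta=0$ in (S4.2) gives $P_6(0,\omega)=8\omega^2-1$.

Define
$$\Upsilon=\big[\varepsilon^3\zeta+\varepsilon^5P_5(\zeta,\bar\omega)+\varepsilon^6\{P_6(\zeta,\bar\omega)-1\}\big]\,1(\zeta^2\le4\bar\omega).$$
For small $\varepsilon$, the inequality $\omega\le\bar\omega+\Upsilon$ implies coverage. Indeed, since $\zeta^2\le4\omega$, it forces $\zeta^2\le4\bar\omega$, so all variables are bounded. The function $\omega-\varepsilon^3\zeta-\varepsilon^5P_5-\varepsilon^6P_6$ is then increasing in $\omega$. At $\omega=\bar\omega+\Upsilon$ it equals $\bar\omega-\varepsilon^6+O(\varepsilon^8)$, which absorbs the remainder in (S4.4).

Let $U=|z'|^2+z_1^2$, and let $F$ be the $\chi^2_{p-k-1}$ distribution function. We have shown that
$$\mathrm{cp}_\mu(\theta)\ge\mathrm{pr}(|z|^2\le c^2+N\Upsilon)=\mathrm E\,F(c^2-U+N\Upsilon),$$
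whereas $\mathrm E\,F(c^2-U)=1-\alpha$.

The part of $\Upsilon$ that is even in $z_1$ is at least $\varepsilon^6(1-CU/N)$. To see this, note that it exceeds $\varepsilon^6$ when $U/N$ is small, and is always at least $-C\varepsilon^6$. The even part is $O(\varepsilon^6)$ and the odd part is $O(\varepsilon^3|\zeta|)$. With $\Theta=N\varepsilon^6$, it follows that $\mathrm E(N\Upsilon)^2\le C(\Theta+\Theta^2)$.

For chi-square densities, $\sup F'=O(p^{-1/2})$ and $\sup|F''|=O(p^{-1})$. Also $\mathrm E\,F'(c^2-U)$ is the $\chi^2_p$ density at $c^2$, which is at least $c_1p^{-1/2}$. Taylor's formula gives
$$\mathrm{cp}_\mu(\theta)-(1-\alpha)\ge\Theta(c_1p^{-1/2}-Cp^{-3/2})-C(\Theta+\Theta^2)/p .$$
This is eventually positive if $\Theta=o(p^{1/2})$.

Otherwise, pass to a subsequence with $\Theta\ge c_1p^{1/2}$. The odd part of $N\Upsilon$ is $O_p(\Theta^{1/2})$, so $N\Upsilon\ge\Theta/2$ with probability tending to one. The central limit theorem for $|z|^2$ then gives $\liminf\mathrm{cp}_\mu(\theta)>1-\alpha$. □

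## S5 Proofs of the auxiliary lemmas

*Proof of Lemma 1.* Under the posterior at $x$,
$$\mathrm E\,e^{y^TG(t-x)}=e^{y^TGy/2+u(x+y)-u(x)}\le e^{y^TGy/2+L|y|}. \tag{S5.1}$$
So all posterior moments of $t-x$ are bounded, and so are $h$ and $J$. Since $h$ is bounded, $\mu$ is not supported on a hyperplane, and $\Sigma$ is positive definite. Hence $Gm$ is the gradient of a function with positive definite Hessian $G\Sigma G$. It follows that $m$ is an injective local diffeomorphism. It is proper because $h$ is bounded, and is therefore onto.

The function $|J^{-1}(m-\theta)|^2$ is real-analytic and unbounded, so its level sets are null. If $h\equiv0$, then (S5.1) identifies the posterior at zero as $\mathrm N(0,H)$, so $\mu$ is flat.

For a sequence of $L$-regular priors, (S5.1) makes the posteriors at zero tight, with locally bounded moment generating functions. Along a weakly convergent subsequence, these functions converge with all their derivatives. When $M(0)=1$, this gives vague convergence of the priors and pointwise convergence of $u$, $m$ and $J$. The coverage converges because the boundary set is null. □

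*Proof of Lemma 2.* Let $\Psi(b)=\mathrm E[X\{1(\epsilon\le X^Tb)-\tau\}]$. Half-spaces form a Vapnik–Chervonenkis class, and $X$ is bounded. So the functions inside this expectation form a Donsker class (van der Vaart and Wellner, 1996, Sections 2.5–2.6), and
$$T_n:=\sup_s|g_n(s)-n^{1/2}\Psi(n^{-1/2}s)|=O_p(1).$$
We have $\Psi(0)=0$. The matrix $\nabla\Psi(b)=\mathrm E\{XX^Tf(X^Tb\mid X)\}$ is bounded and positive semidefinite. For suitable $a_1$ and $\varepsilon_0$, it is at least $4a_1I$ when $|b|\le\varepsilon_0$. The left side of (S1.5) is then at least $4a_1|s-s'|^2-2T_n|s-s'|$, which proves (S1.5).

Writing $\ell_n(s)=\int_0^1s^Tg_n(vs)\,dv$ gives
$$2a_1\kappa_n(|s|)-T_n|s|\le\ell_n(s)\le C|s|^2+T_n|s|.$$
This implies (S1.4) once $a_1R_n\ge T$. □

*Proof of Lemma 3.* Since $\kappa_n(v/2)\le\kappa_n(v)/2$, multiplying the inequalities that define goodness gives
$$\mu_nB(\theta,2v)\le e^{a_1\kappa_n(v)/2}\mu_nB(\theta,r).$$
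Bound the normalizing constant of $Q_{n,\theta}$ below by the contribution of $\{|s|\le r\}$. Then (S1.4) yields (S1.6). As $\kappa_n(v)\ge vr$ and $r\ge1$, the exponent in (S1.6) is at most $a_2-a_1v/(2r)$ whenever $v/r\ge2a_2/a_1$. Summing over the shells gives the bound on the third moment.

For part 2, take any subsequence. By (S1.3) and Skorokhod's representation, we may pass to a further subsequence on which, almost surely, $T_n$ is bounded, $\xi_n\to\xi$, and $\ell_n(s)\to s^TGs/2-s^TG\xi$ locally uniformly. Up to normalization, $Q_{n,\theta_n}$ then converges vaguely to the posterior at $\xi$ under $\mu$. By part 1 its third moments are bounded, so it converges weakly, with its first two moments. Hence
$$\big(\bar s_n(\theta_n),S_n(\theta_n),\xi_n\big)\Rightarrow\big(m(\xi),\Sigma(\xi),\xi\big).$$
The three conclusions follow from (S1.2), the continuous mapping theorem and the null boundary in Lemma 1. □

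*Proof of Lemma 4.* By (S5.1), there is $r_1\ge1$ such that the posterior at any $x$ gives mass at least $1/2$ to $B(x,r_1)$. Thus $M(x)\le2\mu B(x,r_1)$. Also $\mu B(y,1)\le CM(y)\le Ce^{L|y-x|}M(x)$. Covering by unit balls gives
$$\mu B(x,2v)\le Cv^pe^{2Lv}\mu B(x,v)\qquad(v\ge r_1).$$
Since $\kappa_n(v)\ge vr$ for $v\ge r$ and $R_n\ge r$, every point is $r$-good for a large fixed $r$ and all large $n$.

Now let $\theta_n$ be any sequence. By Lemma 1, a subsequence of $\mu(\theta_n+\cdot)/M(\theta_n)$ converges to a regular prior. This limit inherits validity and the bound $\det J\le1$. Part 2 of Lemma 3 then gives both uniform statements. □
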